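\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,framed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb F}
\DeclareMathOperator{\ins}{in}
\DeclareMathOperator{\out}{out}
\title{Thin Matrix Products on Common Positions\\in Almost Output-Linear Amortized Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose that many products of an $N\times D$ by a $D\times N$ matrix, with polynomially bounded integer entries, are all requested at the same $w$ positions, and put $n=N+w+D$. For every fixed $\varepsilon>0$, we compute a sufficiently large polynomial number of such products deterministically in $O((w+ND^{C})n^{\varepsilon})$ time each, where $C$ is a large absolute constant. The positions are arbitrary, and the bound has no near-quadratic table term. When $D\le(w/N)^{1/C}$, it is optimal up to the factor $n^\varepsilon$. A bound of the same form holds for evaluating, at polynomially many points, any $w$ polynomials of constant degree in $N$ variables with at most $D$ monomials each.
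\end{abstract}

\section{Introduction}

In a masked matrix product, we are given an $N\times D$ matrix, a $D\times N$ matrix and a set $W$ of $w$ positions, and we must return the entries of the product at $W$. Direct evaluation takes one inner product per position, or $O(wD)$ operations. We study the case in which many products, called \emph{jobs}, request the same set $W$.

Coppersmith~\cite{Cop} computed the whole product in $N^{2+o(1)}$ operations when $D$ is a small power of $N$. Alman and Vassilevska Williams~\cite{AV} computed $N^2/\sqrt D$ prescribed entries of such a product in truly subquadratic time, and deduced a truly subcubic algorithm for all-pairs shortest paths (APSP). Majdoddin~\cite{Maj} and Alman, Nogler and Vassilevska Williams~\cite{ANV} extended the range of $D$; the latter obtain $N^{3/2}$ entries at $D=\sqrt N$ in $O(N^{1.9997334})$ time. Karingula and Lovett~\cite[Theorem~1.1]{KL} gave the bound $\widetilde O(ND^{O(1/\tau^2)}+D^\tau N\sqrt w)$ for fixed $\tau\in(0,1]$ and sufficiently thin matrices. These methods gain when many requests meet in a shared table of nearly $N^2$ values. To our knowledge, none improves on direct evaluation for a set as sparse as $w=N^{1.1}$ with $D\le N^{0.1}$.

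Essayag and Zabokritskiy~\cite{EZ} use jobs on common positions in their deterministic algorithm for real-weight APSP. They apply the linear maps that depend only on $W$ to all jobs together. Their cost per job has the form
\begin{equation}\label{eq:earlier}
 ND^{E+o(1)}+N^2D^{-V+o(1)}+wD^{q+o(1)},
\end{equation}
with $V\approx0.077$ and $q\approx0.423$. We ask how much common positions can save when the number of jobs is a large polynomial. We show that they remove the middle term of~\eqref{eq:earlier} and bring $q$ to zero, up to an arbitrarily small loss in the exponent, for every $W$.

All algorithms below are deterministic. We count bit operations on a RAM, including those on addresses and those spent on preprocessing $W$. We write $\omega(1,\alpha,1)$ for the exponent of an $N\times N^\alpha$ by $N^\alpha\times N$ product.

\begin{theorem}\label{thm:products}
There is an absolute constant $C$ such that, for all fixed $\varepsilon,\kappa>0$, the following holds for some integer $A$. Let $W\subseteq[N]^2$ be any set of $w\ge1$ positions, and put $n\coloneqq N+w+D$. Given $n^A$ jobs with integer entries of magnitude at most $n^\kappa$, their entries at $W$ can be computed in
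\[
 O\big((w+ND^{C})\,n^\varepsilon\big)
\]
time per job. If $w\ge N$, then Uzna\'nski's theorem $\omega(1,\frac12,1)=2$~\cite{Uzn} also gives
\[
 O\big((wD^{2/3}+Dw^{5/6}N^{1/6})\,n^\varepsilon\big)
\]
time per job.
\end{theorem}

For $D\le(w/N)^{1/C}$, the first bound is within $O(n^\varepsilon)$ of the time needed to write the answers. The second is useful at larger $D$. At $w=N^{3/2}$ and $D=\sqrt N$, its amortized exponent is $23/12<1.917$.

The first bound does not depend on the structure of a matrix product, or even on bilinearity. It suffices that all jobs use the same sparse polynomials.

\begin{theorem}\label{thm:main}
For every $k\ge1$ there is a constant $C_k$ such that, for all fixed $\varepsilon,\kappa>0$, the following holds for some integer $A$. Take any $w$ polynomials of degree at most $k$ in $N$ variables, each with at most $D$ monomials, and put $n\coloneqq N+w+D$. They can be evaluated at any $n^A$ given points in
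\[
 O\big((w+ND^{C_k})\,n^\varepsilon\big)
\]
time per point, provided that all coefficients and coordinates are integers of magnitude at most $n^\kappa$.
\end{theorem}

Thus any such polynomial with $N^{1+\Omega(1)}$ monomials can be evaluated, in a polynomial batch, polynomially faster than its monomials can be listed (Corollary~\ref{cor:size}).

The closest earlier result is the rectangular $k$-wise matrix product of Bringmann and Gorbachev~\cite[Theorem~1.1]{BG}, which followed the refutations of the hyperclique hypothesis~\cite{Fis,ALPPW,CIMY}. They evaluate one particular system of degree $k$, whose outputs fill a complete grid, in near-linear time in its output size and without amortization. Theorem~\ref{thm:main} needs many jobs but permits every pattern of monomials. From~\cite{BG} we take the induction on the degree and the use of Nisan--Wigderson designs~\cite{NW} to make unwanted products repeat. Multiplying sums of operands and then correcting the result goes back to Winograd~\cite{Win} and Pan~\cite{Pan}; Solomonik and Bl\"aser~\cite{SB} give a recent version for many contractions. Our main new steps are Lemmas~\ref{lem:tiling} and~\ref{lem:align}, which use the jobs to create a grid in a system that has none.

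The constants are very large. Our proof gives $C$ just below $10^7$, and $A$ grows as $\varepsilon$ decreases. The APSP algorithm of~\cite{EZ} has far fewer jobs per set of positions, and we do not improve its exponent.

Section~\ref{sec:framework} describes the algorithm. Section~\ref{sec:primitives} states two packing operations, Section~\ref{sec:tiling} uses them to tile an arbitrary system, and Section~\ref{sec:implementation} implements them. Section~\ref{sec:align} aligns the tiles and lowers the degree. Section~\ref{sec:cost} counts the multiplications, and Section~\ref{sec:time} obtains the time bounds.

\section{The evaluation algorithm}\label{sec:framework}

When enough jobs share a linear map, applying it costs little more than reading its input and writing its output. Our task is therefore to save multiplications. We do so by superposing many jobs in one polynomial product. This returns the desired values together with unwanted terms that mix variables of different jobs. The unwanted terms outnumber the original ones, but we can choose the superposition to make them more regular. After four rounds they are regular enough to be rewritten with a smaller degree.

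\subsection{Systems, tiles and corrections}

Until Section~\ref{sec:time} we work over a field $\F$ whose size exceeds a sufficiently large constant. Construction times count field operations.

A \emph{system} $S$ of degree $k$ has $N$ variables, $w$ outputs and a family of \emph{terms}. A term is a field element times a product of exactly $k$ variables, and it is assigned to one output. The value of an output is the sum of its terms. Repeated factors, repeated terms and zero coefficients are allowed. The system has \emph{load} $D$ if at most $D$ terms are assigned to each output, and its \emph{size} is then $n\coloneqq N+w+D$. We write $S^J$ for $J$ copies of $S$ with disjoint variables and outputs.

For $k\ge2$ we mark two factors of every term and write the term as $hxy$. Here $x$ and $y$ are variables, and $h$ contains the coefficient and the other $k-2$ factors. A \emph{tile} of shape $r\times r'$ is a family of terms indexed by $[r]\times[r']$ in which $x$ depends only on the row and $y$ only on the column. There is no condition on $h$ or on the outputs. Exchanging the two marks transposes a tile.

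A system is \emph{tiled} if its terms are partitioned into tiles of one shape $r\times r'$. It is \emph{aligned} if, in addition, its outputs are partitioned into $r\times r'$ arrays, and for every tile there is an array whose entry $(u,u')$ receives the term $(u,u')$ of the tile, for all $u,u'$.

Let $S'$ be a system of degree $k$ with the same variables and outputs as $S^J$. We call $S'$ a \emph{correction} of $S^J$, with \emph{overhead} $\rho$ and \emph{auxiliary load} $K$, if there are
\begin{itemize}
\item an auxiliary system of degree $k-1$ in these variables, with load $K$ and at most $\rho Jw$ outputs, and
\item at most $\rho Jw$ \emph{packet products}, each a linear form in the auxiliary outputs times a linear form in the variables,
\end{itemize}
such that at every output the value of $S^J$ plus the value of $S'$ is a linear combination of packet products.

\subsection{Tiling, alignment and merging}

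A \emph{circuit} is a sequence of layers. Each layer forms arbitrary linear combinations of the inputs and of earlier products, and multiplies them in pairs. The outputs are again linear combinations. We count only the multiplications within the pairs. Algorithm~1 constructs a circuit for polynomially many copies of a given system; Section~\ref{sec:cost} fixes its parameters.

\begin{framed}
\noindent\textbf{Algorithm 1:} A circuit for many copies of a system

\noindent\textbf{Input:} a system $S$ of degree $k$\\
\textbf{Output:} a number of copies and a circuit evaluating them
\begin{enumerate}\setlength{\itemsep}{0pt}
\item If $k=1$, return the linear map $S$.
\item \emph{Tiling.} Form a correction of copies of $S$. Split it into a tiled system $S_1$ and a small remainder $R$ (Lemma~\ref{lem:tiling}).
\item \emph{Alignment.} Form a correction $S_2$ of copies of $S_1$ by Lemma~\ref{lem:align}. Transpose its tiles and apply that lemma again, obtaining an aligned system $S_3$.
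\item \emph{Merging.} Form a correction $S_4$ of copies of $S_3$ with few distinct marked pairs $(x,y)$ (Lemma~\ref{lem:merge}). Multiply each pair once and treat its product as a new variable.
\item Apply the algorithm to the union of $S_4$ and all auxiliary systems, which now has degree $k-1$.
\item In every copy, form the packet products, evaluate $R$ directly, and assemble the outputs by linear combinations.
\end{enumerate}
\end{framed}

\paragraph{Correctness and charged costs.}
Every correction is an identity of polynomials, so the circuit is exact. A correction increases the load, but it keeps the number of outputs per job unchanged. The next lemma pays for the linear combinations. Appendix~\ref{app:linear} derives it from a theorem of Lotti and Romani~\cite{LR}. It extends the sharing of position-dependent linear maps in~\cite{EZ} to all linear maps of a circuit.

\begin{lemma}[Shared linear maps]\label{lem:linear}
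For every fixed $\theta>0$ there is an integer $\mu$ such that the following holds over $\F_p$ for all sufficiently large primes $p$. If a given circuit has a constant number of layers and at most $Z$ inputs, outputs and multiplications in total, then it can be evaluated on $Z^\mu$ input vectors with $O(Z^{1+\theta})$ field operations per vector.
\end{lemma}

\section{Packing operations}\label{sec:primitives}

All four corrections use the same two operations. The first superposes $K$ computations so that every unwanted term involves two different computations. The second decides which parts of which jobs are superposed. Their proofs are in Section~\ref{sec:implementation}. From now on $\theta\in(0,1]$ is fixed, and implicit constants may depend on it.

\subsection{Packets}

\begin{lemma}[Packets]\label{lem:packet}
For integers $1\le K\le r$, one can construct in $r^{O(1)}$ time a number $L=O(r^{1+\theta})$ and partial matchings $M_{abc}\subseteq[r]\times[r]$, for $a,b,c\in[K]$ with $a\ne b$, with the following property. Consider either of the lists
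\begin{align}
 &\sum_{l\in[r]}p_{c,l}\,y_{c,l}
   +\sum_{\substack{a,b\\a\ne b}}\ \sum_{(l,l')\in M_{abc}}p_{a,l}\,y_{b,l'}
   &&(c\in[K]),\label{eq:sums}\\
 &p_{b,l'}\,y_b
   +\sum_{\substack{a,c\\a\ne b}}\ \sum_{l:\,(l,l')\in M_{abc}}p_{a,l}\,y_c
   &&(b\in[K],\ l'\in[r]).\label{eq:multiples}
\end{align}
There are at most $L$ sums, each of at most $K$ of the $p_{a,l}$, such that all members of the list are linear combinations of $L$ products. Each product multiplies a linear form in these sums by a linear form in the $y$-variables. The construction also supplies all coefficients.
\end{lemma}

We call one application a \emph{packet}. We always take $p_{a,l}$ to be the part $hx$ of a term, so the sums in the lemma form an auxiliary system of degree $k-1$ and load $K$.

\subsection{Windows}

\begin{lemma}[Windows; after Nisan and Wigderson~\cite{NW}]\label{lem:windows}
Let $1\le t\le\ell$ and $K\ge2$ be integers, and put $g\coloneqq\lceil3(\ell/t)K^{1/t}\rceil$. There are $\ell$-element sets $Q_1,\ldots,Q_K\subseteq[g\ell]$ with $|Q_a\cap Q_b|<t$ for $a\ne b$. They can be found in time polynomial in $g^\ell$.
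\end{lemma}

For $z\in\{0,1\}^{g\ell}$, let $\ins_a(z)$ be its restriction to $Q_a$ and $\out_a(z)$ its restriction to the complement. For each $a$, the map $z\mapsto(\ins_a(z),\out_a(z))$ is a bijection. We identify strings of $j$ bits with elements of $[2^j]$.

One case will recur. For a fixed integer $s\ge1$, put
\[
 \varphi(s)\coloneqq6s^2-s .
\]
If $K=2^t$ and $\ell=st$, then $g=6s$. Thus $\ins_a$ takes $K^s$ values and $\out_a$ takes $K^{\varphi(s)}$ values, while the bits in $Q_a\cap Q_b$ take at most $K$ values. We call these the \emph{$(K,s)$-windows}.

\section{Tiling an arbitrary system}\label{sec:tiling}

An arbitrary system need not contain a $2\times2$ tile of nonzero terms. The first correction takes $x$ and $y$ from different jobs, whose outputs can be varied almost independently. It then suffices that most occurrences of a variable belong to a variable that occurs often.

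\begin{lemma}[Tiling]\label{lem:tiling}
Let $S$ have degree $k\ge2$, $N$ variables, $w$ outputs and load $D$, where $2\le D\le w$ and $w$ is a power of two. Let $r,r'\ge1$ be integers. For some $J\le w^{O(1)}$, one can construct in polynomial time a correction of $S^J$ with overhead $O(D^\theta)$, auxiliary load $D$ and load $D^3$. All but at most
\[
 JN(r+r')D^3w^\theta
\]
of its terms are partitioned into tiles of shape $r\times r'$.
\end{lemma}

\begin{proof}
\emph{Choosing the packets.} Add zero terms until every output has exactly $D$ terms. Apply Lemma~\ref{lem:windows} with $K=D$, $\ell=\log_2w$ and $t=\lceil\theta\ell\rceil$. Since $K^{1/t}\le2^{1/\theta}$, we have $g=O(1)$. Identify the outputs of $S$ with $\{0,1\}^\ell$. Take one copy of $S$ for each pair consisting of $a\in[D]$ and a value of $\out_a$, so that $J=D2^{(g-1)\ell}$.

The pair $(a,z)$ names output $\ins_a(z)$ of copy $(a,\out_a(z))$. Every output of $S^J$ has exactly one such name. Write its $l$th term as
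\[
 h_{a,l}(z)\,x_{a,l}(z)\,y_{a,l}(z).
\]
For each $z$, use the packet~\eqref{eq:sums} of length $D$, with $p_{a,l}=h_{a,l}(z)x_{a,l}(z)$ and $y_{a,l}=y_{a,l}(z)$. Its $c$th member is the value of output $(c,z)$ plus the terms
\begin{equation}\label{eq:cross}
 h_{a,l}(z)\,x_{a,l}(z)\,y_{b,l'}(z),
 \qquad a\ne b,\quad(l,l')\in M_{abc}.
\end{equation}
Assigning these terms to $(c,z)$ defines a correction of load $D^3$. There are $2^{g\ell}=Jw/D$ packets, so the overhead is $L/D=O(D^\theta)$.

\emph{Finding the tiles.} Fix $a,b,c,l,l'$ in~\eqref{eq:cross}, and fix all bits of $z$ outside the symmetric difference of $Q_a$ and $Q_b$. Let $\alpha$ denote the bits on $Q_a\setminus Q_b$, and $\beta$ the bits on $Q_b\setminus Q_a$. Each takes
\[
 H\coloneqq2^{\ell-|Q_a\cap Q_b|}\ge w^{1-\theta}
\]
values. Now $\ins_a(z)$ and $\out_b(z)$ depend only on $\alpha$, while $\out_a(z)$ and $\ins_b(z)$ depend only on $\beta$. Hence $x_{a,l}(z)$ is the variable with some number $i(\alpha)\in[N]$, taken in a copy determined by $\beta$. Likewise, $y_{b,l'}(z)$ is the variable with some number $j(\beta)\in[N]$, taken in a copy determined by $\alpha$.

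Divide the values of $\beta$ with equal $j(\beta)$ into groups of exactly $r$. This leaves fewer than $Nr$ values in total. Divide the values of $\alpha$ with equal $i(\alpha)$ into groups of exactly $r'$, leaving fewer than $Nr'$. On the product of a $\beta$-group and an $\alpha$-group, the factor $x$ depends only on $\beta$ and the factor $y$ only on $\alpha$. This product is a tile of shape $r\times r'$.

The fraction of pairs $(\beta,\alpha)$ outside these tiles is at most $N(r+r')/H$. The correction has at most $JwD^3$ terms, which gives the stated remainder.
\end{proof}

\section{Implementing the packing operations}\label{sec:implementation}

A packet places its operands on induced matchings in an integer grid. We obtain the matchings from points on a sphere, as in the constructions of Behrend~\cite{Beh} and Ruzsa and Szemer\'edi~\cite{RS}; see also Alon, Moitra and Sudakov~\cite{AMS}.

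\begin{proof}[Proof of Lemma~\ref{lem:packet}]
\emph{The matchings.} Fix an integer $B\ge4$ with $3B\le(B/2)^{1+\theta}$. Let $m$ be the least integer with $(B/2)^m\ge B^2r$, and put
\[
 L\coloneqq(3B)^m\le(B^3r)^{1+\theta}.
\]
Inner products of vectors in $G\coloneqq\{0,\ldots,B-1\}^m$ take at most $mB^2$ values, and $|G|/(mB^2)\ge r$ because $m\le2^m$. We can therefore choose distinct $v_1,\ldots,v_K\in G$ of equal Euclidean norm. For each $a$, we can also choose distinct $\sigma_a(1),\ldots,\sigma_a(r)\in G$ that have equal inner products with $v_a$. Both choices are made by enumerating $G$.

For all $a,b,c$, including $a=b$, define
\[
 M_{abc}\coloneqq\{(l,l'):\sigma_a(l)+v_c=\sigma_b(l')+v_b\}.
\]
This is a partial matching, since $\sigma_a$ and $\sigma_b$ are injective. If $(l,l')\in M_{aac}$, taking the inner product with $v_a$ gives $\langle v_c,v_a\rangle=\|v_a\|^2$. The norms are equal, so $\|v_c-v_a\|^2=0$. Thus $M_{aac}$ is empty for $c\ne a$, and $M_{aaa}$ is the diagonal.

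\emph{The products.} In indeterminates $\xi=(\xi_1,\ldots,\xi_m)$, put
\[
 F\coloneqq\sum_{a,l}p_{a,l}\,\xi^{\sigma_a(l)}.
\]
It has at most $B^m\le L$ coefficients, each a sum of at most $K$ of the $p_{a,l}$. By the description of $M_{aac}$, member $c$ of~\eqref{eq:sums} is the coefficient of $\xi^{-v_c}$ in
\[
 F\cdot\sum_{b,l'}y_{b,l'}\,\xi^{-\sigma_b(l')-v_b}.
\]
Similarly, member $(b,l')$ of~\eqref{eq:multiples} is the coefficient of $\xi^{\sigma_b(l')+v_b}$ in $F\cdot\sum_cy_c\,\xi^{v_c}$. In either product, the exponents of each indeterminate lie among $3B$ consecutive integers. Fix $3B$ nonzero field elements, evaluate both factors on the resulting grid of $L$ points, multiply the values and interpolate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:windows}]
Identify $[g\ell]$ with $[\ell]\times[g]$, and use graphs of functions $[\ell]\to[g]$ as windows. The fraction of functions that agree with a given one in at least $t$ places is at most
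\[
 \binom\ell t g^{-t}\le\Big(\frac{e\ell}{tg}\Big)^t<\frac1K.
\]
A greedy scan of all $g^\ell$ functions therefore finds $K$ with the required intersections.
\end{proof}

\section{Aligning the tiles and lowering the degree}\label{sec:align}

The tiles of Lemma~\ref{lem:tiling} still send their terms to outputs in an uncontrolled way. We put their two coordinates in order one at a time, by exchanging each for a coordinate that runs over jobs. In this section $k\ge2$, the integer $s\ge1$ is fixed, $K\ge2$ is a power of two, and all constructions take polynomial time.

\subsection{Exchanging columns for jobs}

\begin{lemma}[Alignment]\label{lem:align}
Let $S$ have load $K$ and be tiled with shape $r\times K^{\varphi(s)}$, where $r\ge K$. Take $J=K^{s+1}$ copies, indexed by $(b,u)\in[K]\times[K^s]$. Then $S^J$ has a correction with overhead $O(r^\theta)$, auxiliary load $K$ and load $K^4$, tiled with shape $r\times K^s$.

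For each tile of the correction, there are an index $b$ and a column of a tile of $S$ with the following property. If the terms of that column are assigned to outputs $e_1,\ldots,e_r$, then term $(l',u)$ of the new tile is assigned to output $e_{l'}$ of copy $(b,u)$.
\end{lemma}

\begin{proof}
\emph{Choosing the packets.} Use the $(K,s)$-windows. For each tile $\tau$ of $S$ and each string $z$, form one packet~\eqref{eq:multiples}. Its $a$th operand is column $\out_a(z)$ of $\tau$ in copy $(a,\ins_a(z))$. The terms of this column have a common factor $y$, so we can write them as
\[
 h_{a,l}(z)\,x_{a,l}(z)\,y_a(z),\qquad l\in[r].
\]
Take $p_{a,l}=h_{a,l}(z)x_{a,l}(z)$ and $y_a=y_a(z)$. Add member $(b,l')$ of the packet to the output that receives its leading term $p_{b,l'}y_b$. Every term of $S^J$ is a leading term exactly once, so the other terms form a correction.

If $S$ has $w$ outputs and $\nu$ tiles, then $\nu rK^{\varphi(s)}\le Kw$. The number of packets is $\nu K^{s+\varphi(s)}\le Jw/r$. The overhead is therefore $L/r=O(r^\theta)$.

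\emph{Tiling the correction.} Fix $\tau$, indices $a\ne b$ and $c$, and the column $\chi=\out_b(z)$. Then $z$ is determined by $u=\ins_b(z)$. The corresponding correction terms are
\begin{equation}\label{eq:align}
 h_{a,l}(z)\,x_{a,l}(z)\,y_c(z),
 \qquad (l,l')\in M_{abc},\quad u\in[K^s].
\end{equation}
Place such a term in row $l'$ and column $u$. It is assigned to output $e_{l'}$ of copy $(b,u)$, where $e_{l'}$ receives term $(l',\chi)$ of $\tau$.

The factor $y_c(z)$ depends only on $u$. Since $\tau$ is a tile, $x_{a,l}(z)$ does not depend on the column $\out_a(z)$. It depends only on $l$ and on the copy $(a,\ins_a(z))$. With $\chi$ fixed, this copy depends on $u$ only through the bits in $Q_a\cap Q_b$.

Split the terms~\eqref{eq:align} according to the at most $K$ values of those bits. In each part, $x$ depends only on $l'$, because $l'$ is matched with at most one $l$. Complete the part to an $r\times K^s$ tile by terms with $h=0$, choosing their marked factors consistently with their rows and columns and assigning them by the same rule.

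\emph{The load.} Fix output $e$ of copy $(b,u)$. At most $K$ triples $(\tau,l',\chi)$ describe a term of $S$ assigned to $e$. For each there are at most $K$ choices of $a$, of $c$ and of the overlap bits. The load, including zero terms, is at most $K^4$.
\end{proof}

Suppose we apply Lemma~\ref{lem:align}, transpose the resulting tiles and apply it again. After the transposition, each column is assigned to a list of outputs $(e,b,u)$ with $e,b$ fixed and $u$ equal to the row. After the second application, each tile assigns its term $(u,u')$ to an output $(e,b,u,b',u')$ with $e,b,b'$ fixed. The final system is therefore aligned, with one array for each triple $(e,b,b')$.

\subsection{Merging the marked factors}

In an aligned system, all terms of an array have the same direction along which $x$ is constant, and the same direction along which $y$ is constant. We superpose the copies so that the first direction of each copy overlaps the second direction of every other. This adapts the degree reduction of Bringmann and Gorbachev~\cite[Sections~3 and~4]{BG}.

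\begin{lemma}[Merging]\label{lem:merge}
Let $S$ have $w$ outputs and load $K$, and be aligned with shape $K^s\times K^{\varphi(s)}$. For $J=K$, the system $S^J$ has a correction with overhead $O(K^\theta)$, auxiliary load $K$ and load $K^3$, whose terms contain at most $JwK^{4-s}$ distinct marked pairs $(x,y)$.
\end{lemma}

\begin{proof}
Each array receives at most $K$ tiles. Add zero tiles until it receives exactly $K$. Use the $(K,s)$-windows. For each array and each string $z$, form a packet~\eqref{eq:sums} of length $K$. Its $a$th operand consists of the $K$ terms assigned to entry $(\ins_a(z),\out_a(z))$ of that array in copy $a$, in the order of their tiles.

Every output of $S^J$ occurs in exactly one packet. There are $w=Jw/K$ packets, so the overhead is $O(K^\theta)$. The correction terms have the form~\eqref{eq:cross}, and their load is $K^3$.

Fix the array and $a,b,c,l,l'$. The factor $x_{a,l}(z)$ depends only on the row $\ins_a(z)$, and $y_{b,l'}(z)$ only on the column $\out_b(z)$. Neither depends on the bits in $Q_b\setminus Q_a$, which take at least $K^{s-1}$ values. The at most $JwK^3$ terms thus fall into classes of size at least $K^{s-1}$, each with a single marked pair.
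\end{proof}

\section{The number of multiplications}\label{sec:cost}

We now match the shapes in the four corrections. The loads in the preceding lemmas do not depend on $s$. We can therefore choose $s$ large enough that the merged variables cost no more than the outputs in the recursive call.

\subsection{Systems of constant degree}

Put
\begin{equation}\label{eq:constants}
 C_1\coloneqq0,\qquad
 C_k\coloneqq3+12\,\varphi\big(4\varphi(3C_{k-1}+4)\big).
\end{equation}
In particular $C_2=9\,746\,115$.

\begin{lemma}\label{lem:circuit}
Fix $k\ge1$ and $0<\varepsilon\le1$. For a system $S$ of degree $k$ and size $n=N+w+D$, one can construct in polynomial time a number $J\le n^{O(1)}$ and a circuit for $S^J$ with at most $2k$ layers and $O(J(w+ND^{C_k})n^\varepsilon)$ multiplications.
\end{lemma}

\begin{proof}
For $k=1$ no multiplication is needed. Let $k\ge2$. Pad $D$ to a power of two that is at least $2$, and $w$ to a power of two that is at least $D$. This changes $n$ and the claimed bound by constant factors.

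\emph{Parameters.} Put $\theta\coloneqq\varepsilon/(2C_k)$ and
\begin{gather*}
 s\coloneqq3C_{k-1}+4,\qquad s_1\coloneqq16s,\qquad s_2\coloneqq4\varphi(s),\\
 D_1\coloneqq D^3,\qquad D_2\coloneqq D_1^4,\qquad D_3\coloneqq D_2^4,\qquad
 r\coloneqq D_2^{\varphi(s_2)}=D^{C_k-3}.
\end{gather*}
Then $D_1^{s_1}=D_3^s$ and $D_2^{s_2}=D_3^{\varphi(s)}$. Since $s_2\ge s_1$, both $D_1^{\varphi(s_1)}$ and $D_3^s$ are at most $r$. Apply the lemmas in the following order, transposing the tiles of $S_2$ before the third step.
\begin{center}
\begin{tabular}{llll}
\toprule
System & Construction & Tile shape & Load\\
\midrule
$S_1$ & tiled part in Lemma~\ref{lem:tiling} & $r\times D_1^{\varphi(s_1)}$ & $D_1$\\
$S_2$ & Lemma~\ref{lem:align} with $(D_1,s_1)$ & $r\times D_3^{s}$ & $D_2$\\
$S_3$ & Lemma~\ref{lem:align} with $(D_2,s_2)$ & $D_3^s\times D_3^{\varphi(s)}$, aligned & $D_3$\\
$S_4$ & Lemma~\ref{lem:merge} with $(D_3,s)$ & & $D_3^3$\\
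\bottomrule
\end{tabular}
\end{center}
The two alignment steps have $r\ge D_1$ and $D_3^s\ge D_2$ rows, as required. Every packet has length at most $D^{C_k}$, so every overhead is $O(n^{\varepsilon/2})$.

\emph{Combining the corrections.} Let the four steps use $J_1,\ldots,J_4$ copies, and put $J_0\coloneqq J_1J_2J_3J_4\le n^{O(1)}$. Let $R$ be the remainder from the first step. Replicate each correction as often as the later steps require. Modulo linear combinations of packet products, the output values satisfy
\[
 S^{J_0}+R^{J_2J_3J_4}
 \equiv-S_1^{J_2J_3J_4}\equiv S_2^{J_3J_4}\equiv-S_3^{J_4}\equiv S_4 .
\]
All systems displayed here have $J_0w$ outputs. The total number of packet products and auxiliary outputs is therefore $O(J_0wn^{\varepsilon/2})$. The copies of $R$ contain at most $2J_0NrD^3w^\theta=O(J_0ND^{C_k}n^\varepsilon)$ terms. We evaluate each with $k-1$ multiplications.

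\emph{The recursive call.} Multiply each distinct marked pair of $S_4$ once. This takes at most $J_0wD_3^{4-s}\le J_0w$ multiplications. Treat the products as new variables, and let $S_*$ consist of the outputs of $S_4$ and all auxiliary outputs. It has degree $k-1$ and parameters
\[
 N_*\le J_0N+J_0wD_3^{4-s},\qquad
 w_*=O(J_0wn^{\varepsilon/2}),\qquad D_*=D_3^3 .
\]
Since $s-4=3C_{k-1}$ and $D_3^s\le D^{C_k}$,
\[
 N_*D_*^{C_{k-1}}=N_*D_3^{s-4}\le J_0(ND^{C_k}+w).
\]
The size of $S_*$ is at most $n^\gamma$ for a constant $\gamma\ge1$ depending on $k$ and $\varepsilon$. Apply the induction hypothesis with loss $\varepsilon/(2\gamma)$. It evaluates $J_*\le n^{O(1)}$ copies of $S_*$ with $O(J_*J_0(w+ND^{C_k})n^\varepsilon)$ multiplications.

Take $J_*$ copies of the entire construction, so that $J=J_0J_*$. The marked pairs use one layer, the recursive circuit at most $2k-2$, and the packet products one more. The remainders use $k-1$ layers in parallel with these. All objects and linear maps have polynomial size and are constructed in polynomial time.
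\end{proof}

\subsection{A single correction for matrix products}

In a masked product, all terms of an output use one row and one column. The first correction can then be evaluated by rectangular multiplication. This costs more per request but permits a much larger inner dimension.

\begin{lemma}\label{lem:single}
Fix $0<\varepsilon\le1$ and a sufficiently large prime $p$. Consider a masked product over $\F_p$ with $w\ge ND^2$ positions. One can construct in polynomial time a circuit with one layer that evaluates some $J\le w^{O(1)}$ jobs with $O(JD^{2/3}w^{1+\varepsilon})$ multiplications.
\end{lemma}

\begin{proof}
For $D=1$ use direct evaluation. Otherwise put $\theta\coloneqq\varepsilon/3$, and repeat positions until $w$ is a power of two. Choose the packets as in Lemma~\ref{lem:tiling}, still of length $D$, but with only $K\coloneqq\lceil D^{1/3}\rceil$ windows. The auxiliary system is linear. The $Jw/K$ packets use $O(JwD^{2/3+\theta})$ multiplications.

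Fix $a\ne b$, an index $c$, and the bits outside the symmetric difference of $Q_a$ and $Q_b$. Define $\alpha,\beta,H$ as before. The vector $(x_{a,l}(z))_l$ is a row of a left input matrix; its row number depends on $\alpha$ and its job on $\beta$. The vector $(y_{b,l'}(z))_{l'}$ is a column of a right input matrix; its column number depends on $\beta$ and its job on $\alpha$.

Put $q\coloneqq D^2$. Divide the values of $\alpha$ with equal row number into groups of at most $q$, using at most $H/q+N$ groups. Do the same for $\beta$ and the column numbers. On a pair of groups, the sums of~\eqref{eq:cross} over $M_{abc}$ are the entries of one matrix product, with outer dimensions at most $q$ and inner dimension at most $D$. By $\omega(1,\frac12,1)=2$, it needs $O(q^{2+\theta})$ multiplications in one layer; see Appendix~\ref{app:linear}.

Since $Nq\le w\le Hw^\theta$, all pairs of groups together need $O((H+Nq)^2q^\theta)=O(H^2w^{3\theta})$ multiplications. Summing $H^2$ over the fixed bits gives the number $Jw/K$ of strings. There are at most $K^3$ triples $(a,b,c)$, so the correction costs $O(JK^2w^{1+\varepsilon})$.
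\end{proof}

\section{The deterministic time bounds}\label{sec:time}

It remains to choose the field and the number of jobs. We then apply the theorems to polynomials of arbitrary length and to comparison counts.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Exact arithmetic.} Assume $\varepsilon\le1$. Add a variable that is always set to $1$, and use it to give every monomial degree exactly $k$. Every answer has magnitude at most $n^{\kappa(k+1)+1}$. By trial division, find a prime $p\le n^{O(1)}$ larger than twice this bound and than the constants required by Lemmas~\ref{lem:linear} and~\ref{lem:circuit}. The residues modulo $p$ determine the answers.

\emph{Running time.} Apply Lemma~\ref{lem:circuit} over $\F_p$ with loss $\varepsilon/3$. The resulting circuit handles $J\le n^{O(1)}$ points. Its inputs, outputs and multiplications number
\[
 Z=O\big(J(w+ND^{C_k})n^{\varepsilon/3}\big).
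\]
Thus $Z\le n^\gamma$ for a constant $\gamma$ independent of $p$. Apply Lemma~\ref{lem:linear} with $\theta=\varepsilon/(3\gamma)$. A batch of $JZ^\mu$ points takes
\[
 O(Z^{1+\theta}/J)=O\big((w+ND^{C_k})n^{2\varepsilon/3}\big)
\]
field operations per point.

Choose $A$ so that $n^A$ exceeds both the batch size and the time for constructing $p$ and the circuit. Padding the last batch at most doubles the work. Field elements and addresses have $O(\log n)$ bits, so the remaining factor $n^{\varepsilon/3}$ covers the bit costs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:products}]
The requested entries are $w$ quadratic polynomials in $2ND$ variables, with $D$ monomials each. Their size $2ND+w+D$ lies between $n$ and $n^2$. Theorem~\ref{thm:main} gives the first bound with $C=C_2+1$.

If $w\ge ND^2$, use Lemma~\ref{lem:single} in place of Lemma~\ref{lem:circuit} in the preceding proof. Each job has $O(w)$ inputs and outputs, and its time is $O(wD^{2/3}n^\varepsilon)$. If $N\le w<ND^2$, put $D'\coloneqq\lfloor\sqrt{w/N}\rfloor$. Split the inner dimension of each job into $\lceil D/D'\rceil$ pieces, all requested at $W$, and add their answers. The time per original job is
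\[
 O\big((D/D')\,wD'^{\,2/3}n^\varepsilon\big)=O(Dw^{5/6}N^{1/6}n^\varepsilon).\qedhere
\]
\end{proof}

\begin{corollary}[Evaluation below the number of monomials]\label{cor:size}
Fix $k$ and $\varepsilon>0$, and put $c_k\coloneqq1/(C_k+1)$. Take at most $m$ polynomials of degree at most $k$ in at most $m$ variables, with $T\ge m$ monomials in total. If coefficients and coordinates are integers of magnitude $T^{O(1)}$, then a sufficiently large polynomial number of points can be processed in $O(m^{c_k}T^{1-c_k+\varepsilon})$ time each.
\end{corollary}

\begin{proof}
Put $D\coloneqq\lceil(T/m)^{c_k}\rceil$. Split the polynomials into at most $m+T/D$ pieces with at most $D$ monomials each. Apply Theorem~\ref{thm:main} and add the pieces. Each of $m$, $T/D$ and $mD^{C_k}$ is $O(m^{c_k}T^{1-c_k})$.
\end{proof}

For example, fix the supports of two sparse matrices and a set of requested positions, each of size at most $m$. Suppose direct evaluation uses $T\ge m^{1+\Omega(1)}$ scalar products. Then the amortized time is polynomially smaller than $T$, whatever the three patterns are.

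The jobs of~\cite{EZ} count comparisons between real row and column keys. They encode comparisons by prefixes of ranks and search for moduli under which the counts can be certified. We keep that encoding. Since our cost per request does not grow with the inner dimension, we can use all moduli from a fixed list instead.

\begin{corollary}[Comparison counts]\label{cor:counts}
Fix $\varepsilon>0$. Let $W\subseteq[N]^2$ have $w$ positions, and let each job supply real keys $a_{il}$ and $b_{lj}$ for $i,j\in[N]$ and $l\in[d]$. Put $n\coloneqq N+w+d$. For a sufficiently large polynomial number of jobs, all counts $|\{l:a_{il}<b_{lj}\}|$ with $(i,j)\in W$ can be computed in $O((w+Nd^{3C})n^\varepsilon)$ time per job, if two keys can be compared at unit cost.
\end{corollary}

\begin{proof}
For each $l$, sort its $2N$ keys, putting column keys first in a tie. Write the distinct ranks with $\ell\coloneqq\lceil\log_2(2N)\rceil$ bits. Then $a_{il}<b_{lj}$ exactly when, at some bit position, the row rank has $0$, the column rank has $1$, and the preceding prefixes agree. This position is unique.

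Take the first $P\coloneqq d\ell^2+1$ primes. Use one inner index for each choice of $l$, a bit position, a prime and a residue. The two input matrices indicate that the rank has the required bit and that its prefix has this residue. A true comparison contributes $P$ to the product entry. There are at most $d\ell$ pairs of unequal prefixes, and each agrees modulo at most $\ell$ primes. Their total contribution is less than $P$, so dividing by $P$ and rounding down gives the count. The inner dimension is $d^3(\log n)^{O(1)}$. Apply Theorem~\ref{thm:products} with a smaller loss; its bound also covers sorting and forming the matrices.
\end{proof}

\section{Conclusion}

For sufficiently many jobs on common positions, and inner dimension at most a fixed small power of $w/N$, a requested entry costs $O(n^\varepsilon)$ amortized time. The set of positions needs no dense part, because the index of the job supplies the missing grid. The same argument applies to every sparse polynomial system of constant degree.

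We have not optimized the constants in~\eqref{eq:constants}. Two steps require a number of jobs that is a large power of $n$: the windows of Lemma~\ref{lem:tiling} and the shared linear maps. We do not know whether a number of jobs polynomial in $D$ alone would suffice.

\appendix
\section{Rectangular products for the shared linear maps}\label{app:linear}

We use two results on rectangular multiplication. Lotti and Romani~\cite{LR} proved
\[
 \lim_{\mu\to\infty}\big(\omega(1,\mu,1)-\mu\big)=1 .
\]
Lemma~\ref{lem:single} alone also uses $\omega(1,\frac12,1)=2$ in characteristic zero, due to Uzna\'nski~\cite{Uzn} and restated in~\cite[Theorem~2.2]{BG} and~\cite[(1.1)]{ANV}.

For any fixed positive loss, such an exponent bound is attained by the powers of one exact bilinear formula with rational coefficients, and the three dimensions may be permuted. See~\cite[Chapter~15]{BCS}, or~\cite[Appendix~B]{EZ} for an explicit passage to rational formulas. A fixed formula remains valid modulo every prime that divides none of its denominators. This gives the products used in Lemma~\ref{lem:single}.

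\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Choose an integer $\mu\ge1$ with $\omega(1,\mu,1)<\mu+1+\theta$. For some fixed $b\ge2$, a rational formula multiplies a $b\times b$ matrix by a $b\times b^\mu$ matrix with at most $b^{\mu+1+\theta}$ products. Reduce it modulo $p$, pad $Z$ to a power of $b$, and apply it recursively. The cost $f(Z)$ of a $Z\times Z$ by $Z\times Z^\mu$ product satisfies
\[
 f(Z)\le b^{\mu+1+\theta}f(Z/b)+O(Z^{\mu+1}),
\]
so $f(Z)=O(Z^{\mu+1+\theta})$.

Store the values for the $Z^\mu$ input vectors as columns. Each layer of the circuit needs two such matrix products and at most $Z^{\mu+1}$ entrywise multiplications. One further product forms the outputs. Dividing the total by $Z^\mu$ proves the lemma.
\end{proof}

\end{document}
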